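# Vertex-Disjoint Packing of Two Steiner Trees: Facets with Integer Coefficients and Right-Hand Side One

Claude

*Autonomous unpublished manuscript*

**Abstract:** *The vertex-disjoint packing of two Steiner trees in a connected graph $G$ leads to the polytope $P(G)$ of connected vertex-sets with connected complement. For biconnected $G$, Uchoa and Poggi de Aragão proved that 2-crosses and certain p-separators define facets of $P(G)$. We replace these results by an exact criterion for all valid inequalities with integer coefficients and right-hand side one. If $G$ is biconnected, such an inequality defines a facet if and only if every vertex belongs to some feasible set that attains equality. In particular, on biconnected graphs every p-cross defines a facet, for every $p$. A block-by-block version of the criterion covers all connected graphs. If $G$ is series-parallel, inequalities of this kind and their complements describe $P(G)$ completely; this fails for a planar graph of treewidth three. Finally, on biconnected graphs the p-crosses can be separated in polynomial time with no bound on $p$.*

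**Keywords:** Steiner trees, Connected partitions, Facets, Series-parallel graphs, Separation.

## 1 Introduction

An instance of the Vertex-Disjoint Packing of Two Steiner Trees problem (2VPST) consists of a connected graph $G=(V,E)$ and two disjoint terminal sets. The task is to find two disjoint connected vertex-sets, one for each terminal set, that leave as few terminals unconnected as possible. Uchoa and Poggi de Aragão [14] studied the problem for its use in circuit layout and introduced the associated polytope $P(G)$.

Their two facet theorems for $P(G)$ assume that $G$ is biconnected. One gives sufficient conditions for a *p-separator* to define a facet [14, Theorem 4]. The other shows that every *2-cross* defines a facet [14, Theorem 7]. They remark that p-crosses with $p\ge3$ also give facets under mild conditions, but supply neither the conditions nor a proof. They separate p-crosses in polynomial time when $p$ is fixed, or when the cross lies on a face of a plane graph.

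All these inequalities have integer coefficients and right-hand side one. This work treats the whole class of valid inequalities of that form, which we call *unit inequalities*.

- For biconnected $G$, we determine the dimension of the face defined by any unit inequality (Theorem 1). Both facet theorems above are special cases, and the p-crosses turn out to need no further condition. Theorem 2 gives the facet criterion for all connected graphs.
- For connected series-parallel $G$, every facet is defined by a unit inequality or by the complement of one (Theorem 3).
- For biconnected $G$, planar or not, a most violated p-cross over all values of $p$ can be found in polynomial time (Theorem 5).

Later work has mostly dealt with neighbouring polytopes. Wang et al. [15] characterize the facet-defining separator and indegree inequalities for a single connected set. Miyazawa et al. [10] and Moura et al. [11] study several disjoint connected sets that need not cover $V$. The latter give sufficient facet conditions for a large family with right-hand side one. Campêlo et al. [3] determine the facets with integer coefficients and right-hand side one of a convex recoloring polytope on trees, whose variables are indexed by connected subgraphs and colors.

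In edge variables, partitions into two connected sets give the bond polytope. It is described for series-parallel graphs by Borne et al. [2] and studied further in [4, 8]. That polytope does not record the side on which a vertex lies, and we do not use its description.

## 2 Formulation

Throughout, $G$ is connected and $|V|\ge2$. The empty set counts as connected. A graph is *biconnected* if it is connected, has at least two vertices and has no cut vertex. Thus every block of $G$, including a bridge, is biconnected. We write $\chi^T$ for the incidence vector of $T$ and $a(T)$ for $\sum_{v\in T}a_v$.

**Definition 1** *A set $T\subseteq V$ is a* double v-tree *of $G$ if $G[T]$ and $G[V\setminus T]$ are both connected. The polytope $P(G)$ is the convex hull of the incidence vectors of the double v-trees.*

Any two disjoint connected sets extend to a double v-tree and its complement: repeatedly attach an unassigned vertex to a set adjacent to it. The 2VPST therefore amounts to optimizing a linear function over $P(G)$. This polytope is full-dimensional [14, Theorem 1] and is invariant under $x\mapsto\mathbf 1-x$. The *complement* of an inequality $a^tx\le a_0$ is its image under this map,
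$$-a^tx\le a_0-a(V).$$
Complementation preserves validity and the property of defining a facet.

## 3 Polyhedral Investigations

**Definition 2** *A* unit inequality *is an inequality $a^tx\le1$ that is valid for $P(G)$ and has $a\in\mathbb Z^V$. A double v-tree $T$ is* tight *if $\chi^T$ attains equality. A vertex is* covered *if it belongs to some tight double v-tree.*

The hyperplane $a^tx=1$ misses the origin. Hence the dimension of the face it defines is one less than the rank of the incidence vectors of the tight double v-trees.

### 3.1 The Unit Facets of $P$

We need two elementary lemmas, whose proofs are in the appendix. The first is [14, Lemma 1] applied to $V\setminus T$, and is a form of the $st$-numbering theorem [9].

**Lemma 1** *Suppose $G$ is biconnected, $T$ is a nonempty double v-tree and $t\notin T$. Then $T$ can be enlarged to $V\setminus\{t\}$, one vertex at a time, so that every intermediate set is a double v-tree.*

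**Definition 3** *Let $B$ be a block of $G$. For $v\in V(B)$, let $D_B(v)$ be the vertex-set of the component of $G-E(B)$ containing $v$. These sets partition $V$. For $Q\subseteq V(B)$, put $D_B(Q)=\bigcup_{v\in Q}D_B(v)$. For $a\in\mathbb R^V$, define $a^B\in\mathbb R^{V(B)}$ by $a^B_v=a(D_B(v))$.*

**Lemma 2** *(i) The double v-trees of $G$ are exactly the sets $D_B(Q)$, where $B$ is a block and $Q$ is a double v-tree of $B$.*

*(ii) The map $a\mapsto(a^B)_B$ is a linear bijection from $\mathbb R^V$ onto the families of vectors, one for each block, that have equal coordinate sums. The vector $a$ is integral iff every $a^B$ is integral.*

By (i), $a^tx\le a_0$ is valid for $P(G)$ iff $(a^B)^tx\le a_0$ is valid for $P(B)$ for every block $B$.

**Theorem 1** *Suppose $G$ is biconnected. Let $a^tx\le1$ be a unit inequality and let $Z$ be its set of covered vertices. The incidence vectors of the tight double v-trees span the space of all vectors supported on $Z$. Consequently, the inequality defines a face of dimension $|Z|-1$, and it defines a facet of $P(G)$ iff every vertex is covered.*

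**Proof:** The incidence vectors in question are supported on $Z$. Let $d\in\mathbb R^V$ be orthogonal to all of them, and fix a tight double v-tree $T$. It suffices to show that $d_v=0$ for every $v\in T$. This is clear if $|T|=1$, so assume $|T|\ge2$ and put $U=V\setminus T$.

In this proof, Definition 3 and Lemma 2 are applied to the connected graph $G[T]$ and to the restriction of $d$ to $T$. By Lemma 2(ii), we must show that $d^B=0$ for each block $B$ of $G[T]$.

Suppose $U\neq\emptyset$. Then at least two vertices $v\in V(B)$ have $D_B(v)$ adjacent to $U$. Otherwise there is a vertex $s\in V(B)$ such that the nonempty set $T\setminus D_B(s)$ has no neighbour in $U$. The only neighbour of this set in $D_B(s)$ is $s$, so $s$ would be a cut vertex of $G$. Choose distinct $s,t\in V(B)$ such that $D_B(s)$ and $D_B(t)$ are both adjacent to $U$. If $U=\emptyset$, choose any distinct $s,t\in V(B)$.

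Lemma 1, applied in $B$ to the set $\{s\}$, orders $V(B)$ as $s=v_1,\dots,v_k=t$ so that every initial segment is a double v-tree of $B$. Put
$$Q_i=D_B(\{v_1,\dots,v_i\}),\qquad 0\le i\le k.$$
Let $1\le i<k$. By Lemma 2(i), both $Q_i$ and $T\setminus Q_i$ are connected. The first contains $D_B(s)$ and the second contains $D_B(t)$, so each stays connected when $U$ is added to it. Hence both are double v-trees of $G$.

The integers $a(Q_i)$ and $a(T\setminus Q_i)$ are therefore at most 1, and their sum is 1. So one of the two sets is tight. As $d(T)=0$, in either case $d(Q_i)=0$. The same equality holds for $i=0$ and $i=k$. It follows that $d^B_{v_i}=d(Q_i)-d(Q_{i-1})=0$ for $1\le i\le k$. ■

**Corollary 1** *Suppose $G$ is biconnected. A coefficient $a_v$ of a unit inequality can be increased without losing validity iff $v$ is not covered. Starting from any unit inequality, increasing each coefficient as far as possible, once and in any order, yields a facet-defining unit inequality.*

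**Proof:** If $v$ is covered, any increase cuts off a tight double v-tree. Otherwise the largest admissible increase is
$$1-\max\{a(T): T\text{ is a double v-tree containing }v\},$$
which is a positive integer. After this increase $v$ is covered, and the sets that were tight remain tight. At the end every vertex is covered, so Theorem 1 applies. ■

Unlike the usual sequential lifting argument, Corollary 1 does not require a facet of a restricted polytope as its starting point. We next allow cut vertices.

**Theorem 2** *Let $a^tx\le1$ be a unit inequality for a connected graph $G$. For each block $B$, let $n_B$ be the number of vertices of $B$ not covered by the unit inequality $(a^B)^tx\le1$ of $P(B)$. Then $a^tx\le1$ defines a facet of $P(G)$ iff $n_B\le1$ for every block and $n_B=0$ for at least one block.*

**Proof:** By Lemma 2(i) and Theorem 1, a vector $d$ satisfies $d(T)=0$ for all tight $T$ iff each $d^B$ is supported on the uncovered vertices of $B$. By Lemma 2(ii), we have a facet iff the only family with these supports and equal coordinate sums is zero.

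If $n_B\ge2$ for some $B$, put $1$ and $-1$ on two uncovered vertices of $B$, and zero everywhere else in the family. If $n_B=1$ for every $B$, put $1$ on the uncovered vertex of each block. Both constructions give a nonzero family.

In the remaining case, a block with $n_B=0$ forces the common sum to be zero. Each $d^B$ has at most one nonzero coordinate, so each $d^B$ is zero. ■

### 3.2 From Unit Inequalities to p-separators and p-crosses

We recall the two families introduced in [14].

**Definition 4** *Let $S$ be a set of $p\ge2$ vertices. Let $R\subseteq V\setminus S$ be a minimal set meeting every path between two vertices of $S$. A* p-separator *is an inequality $\sum_{v\in S}x_v-\sum_{v\in R}\alpha_vx_v\le1$, where the $\alpha_v$ are positive integers.*

For $v\in R$, let $S_v$ consist of the vertices of $S$ whose component in $G-R$ is adjacent to $v$. Theorem 4 of [14] shows that a valid p-separator of a biconnected graph defines a facet under three hypotheses:

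1. $\alpha_v=|S_v|-1$ for every $v\in R$.
2. Every component of $G-R$ meets $S$ and is a double v-tree.
3. For every $v\in R$, some double v-tree contains $S_v\cup\{v\}$ and no other vertex of $R$.

The double v-trees named in these hypotheses are tight and cover $V$, so that theorem follows from Theorem 1. The covering condition is also necessary, and it applies to every valid p-separator. Likewise, Corollary 1 replaces the sufficient condition for lifting in [14, Theorem 5] by an exact one.

For example, take $K_{2,4}$ with sides $\{r_1,r_2\}$ and $\{s_1,s_2,s_3,c\}$. The valid 3-separator $x_{s_1}+x_{s_2}+x_{s_3}-2x_{r_1}-2x_{r_2}\le1$ violates hypothesis 2. It still defines a facet, because $V\setminus\{r_1\}$ and $V\setminus\{r_2\}$ are tight.

**Definition 5** *For four distinct vertices, write $uv\,|\,yz$ if $G$ has two vertex-disjoint paths, one from $u$ to $v$ and one from $y$ to $z$. Let $s_1,r_1,\dots,s_p,r_p$ be distinct vertices, where $p\ge2$. If $s_as_c\,|\,r_br_d$ fails whenever $1\le a\le b<c\le d\le p$, then the sequence defines the* p-cross
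$$\sum_{i=1}^px_{s_i}-\sum_{i=1}^px_{r_i}\le1 .$$

Every p-cross is valid for $P(G)$ [14, Theorem 6].

**Corollary 2** *Suppose $G$ is biconnected. Let $S$ and $R$ be disjoint vertex-sets with $|S|=|R|\ge2$. If $\sum_{v\in S}x_v-\sum_{v\in R}x_v\le1$ is valid for $P(G)$, then it defines a facet. In particular, every p-cross defines a facet, for every $p\ge2$.*

**Proof:** For each $r\in R$, the set $V\setminus\{r\}$ is a tight double v-tree. Two such sets cover $V$. ■

### 3.3 A Complete Description for Series-Parallel Graphs

A graph is *series-parallel* if it has no $K_4$ minor. For these graphs we express valid inequalities as averages of unit inequalities, and it is convenient to describe the averages as expectations.

**Definition 6** *A* rounding *of a real number $y$ is a random variable with values in $\{\lfloor y\rfloor,\lceil y\rceil\}$ and mean $y$.*

The main step is the following lemma, which is proved in the appendix.

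**Lemma 3** *Let $B$ be a biconnected series-parallel graph. Let $a$ be a real vector such that $a^tx\le1$ is valid for $P(B)$, and suppose $\beta=1-a(V(B))\ge1$. Given a rounding $\tilde\beta$ of $\beta$, there is a random integer vector $\tilde a$, with finitely many values and mean $a$, such that in every outcome $\tilde a(V(B))=1-\tilde\beta$ and $\tilde a^tx\le1$ is valid for $P(B)$.*

**Theorem 3** *Suppose $G$ is connected and series-parallel. Then every facet of $P(G)$ is defined by a unit inequality or by the complement of a unit inequality. Thus the facets of $P(G)$ are exactly those given by Theorem 2 and their complements.*

**Proof:** Let $a^tx\le a_0$ define a facet. Both $a_0$ and $a_0'=a_0-a(V)$ are nonnegative, since $\emptyset$ and $V$ are double v-trees. They are not both zero, for then every double v-tree would attain equality. Complementation exchanges them, so we may assume $a_0\le a_0'$.

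*Case (a): $a_0>0$.* Scale so that $a_0=1$. Then $\beta=1-a(V)\ge1$. Apply Lemma 3 to every $a^B$, with the same rounding $\tilde\beta$ in all blocks. The resulting vectors all have coordinate sum $1-\tilde\beta$. By Lemma 2, they determine a random integer vector $\tilde a$ with mean $a$ such that $\tilde a^tx\le1$ is always valid for $P(G)$.

*Case (b): $a_0=0$.* Scale so that $a(V)=-1$. A single vertex of a block is a double v-tree of that block, so each $-a^B$ is a probability distribution on $V(B)$. In each block, draw a vertex $v$ from this distribution and put $\tilde a^B=-\chi^{\{v\}}$. Lemma 2 gives a random integer vector $\tilde a$ with mean $a$ such that $\tilde a(V)=-1$ and $\tilde a^tx\le0$ is valid. Its complement $-\tilde a^tx\le1$ is a unit inequality.

In each case the given inequality, or its complement, is a convex combination of unit inequalities. Every inequality with positive weight in the combination holds with equality on the corresponding facet. Since $P(G)$ is full-dimensional and all right-hand sides are 1, each of them equals the facet inequality. ■

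Theorem 3 does not extend to planar graphs, or to graphs of treewidth three, as the following example shows. Let $B_1$ be obtained from the complete graph on $h,u_1,u_2,u_3$ by subdividing each edge once. Call $y_i$ the new vertex on $hu_i$ and $v_i$ the new vertex on $u_ju_k$, where $\{i,j,k\}=\{1,2,3\}$. Let $B_2$ be a $K_{2,3}$ with sides $\{h,q\}$ and $\{z_1,z_2,z_3\}$. In the union of these two blocks, consider
$$\sum_{i=1}^3\bigl(2x_{v_i}-2x_{u_i}-x_{y_i}+2x_{z_i}\bigr)-x_h-4x_q\le2. \tag{1}$$
Its block vectors have $a^{B_1}_h=1$ and $a^{B_2}_h=-4$.

Every single vertex has weight at most 2 in its block. A larger connected set in $B_2$ contains $h$ or $q$, so its weight is at most $6-4=2$. In a larger connected set in $B_1$, the vertices $v_i$ outnumber the vertices $u_i$ by at most one, and $h$ occurs only together with some $y_i$. Hence (1) is valid.

Now let $d(T)=0$ for every double v-tree $T$ attaining equality in (1). The sets $\{z_i\}$, $\{h,z_1,z_2,z_3\}$ and $\{q,z_1,z_2,z_3\}$ of $B_2$ give $d^{B_2}=0$, so $d(V)=0$. The sets $\{v_i\}$, $\{u_i,v_j,v_k\}$ and $\{u_i,v_j,v_k,y_i,h\}$ of $B_1$ give $d_{v_i}=d_{u_i}=0$ and $d_{y_i}=-d^{B_1}_h$. Then $0=d(V)=-2d^{B_1}_h$, and $d=0$.

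So (1) defines a facet. It has a coefficient $-1$ and right-hand side 2, and its complement has right-hand side 4. Neither can be scaled to a unit inequality.

## 4 Separation Algorithm

Definition 5 involves four arbitrary positions of the sequence, which prevents a direct use of dynamic programming. In a biconnected graph, it is enough to compare each consecutive pair with the two ends. By the remark after Definition 1, $uv\,|\,yz$ holds iff some double v-tree contains $u,v$ and avoids $y,z$.

**Theorem 4** *Suppose $G$ is biconnected. Let $(u_1,\dots,u_{2p})=(s_1,r_1,\dots,s_p,r_p)$ be distinct vertices, where $p\ge2$. The following are equivalent:*

*(i) the sequence defines a p-cross;*

*(ii) $u_1u_{i+1}\,|\,u_iu_{2p}$ fails for every $i$ with $2\le i\le2p-2$;*

*(iii) $u_hu_j\,|\,u_iu_k$ fails whenever $h<i<j<k$.*

**Proof:** Clearly (iii) implies (i).

*(i) implies (ii).* If $(u_i,u_{i+1})=(r_j,s_{j+1})$, use Definition 5 with indices $(1,j,j+1,p)$. Otherwise $(u_i,u_{i+1})=(s_j,r_j)$ with $1<j<p$. Definition 5 excludes the four relations
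$$s_1s_j\,|\,r_1r_j,\qquad s_1s_p\,|\,r_1r_p,\qquad s_1s_p\,|\,r_jr_p,\qquad s_js_p\,|\,r_jr_p .$$
Suppose a double v-tree $T$ contains $s_1,r_j$, while its complement $U$ contains $s_j,r_p$.

If $s_p\in U$, enlarge $T$ towards $V\setminus\{s_j\}$ by Lemma 1, until it first receives $s_p$ or $r_p$. Receiving $r_p$ would give the fourth relation. So we may assume $s_p\in T$. Then $r_1\in T$, or the second relation would hold. Now enlarge $U$ towards $V\setminus\{s_p\}$, until it first receives one of $s_1,r_1,r_j$. These three outcomes give the first, second and third relation respectively, a contradiction.

*(ii) implies (iii).* By (ii), a double v-tree that contains $u_1$ and avoids $u_{2p}$ meets the sequence in an initial segment. Hence, whenever a double v-tree puts $u_1$ and $u_{2p}$ on different sides, the sequence changes side exactly once.

Suppose a double v-tree contains $u_h,u_j$ and avoids $u_i,u_k$, with $h<i<j<k$. Then $u_1$ and $u_{2p}$ lie on the same side. Call this side $T$ and the other one $U$. Among $h,i,j,k$ there are indices $e<f<g$ with $u_e,u_g\in U$ and $u_f\in T$. Enlarge $U$ towards $V\setminus\{u_f\}$, until it first receives $u_1$ or $u_{2p}$. The two ends are now on different sides, but the sequence changes side at least twice, a contradiction. ■

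Sequences without crossing paths, as in (iii), are the subject of the generalized two paths theorem of Robertson and Seymour [12]. Humeau and Pous [7] give a new proof and an algorithm for testing a given sequence. Separation requires optimizing over all such sequences, which condition (ii) makes possible.

**Theorem 5** *Suppose $G$ is biconnected. After a preprocessing of $G$ in $O(|V|^5|E|)$ time, for any $\bar x\in\mathbb Q^V$ one can find a most violated p-cross over all $p\ge2$, or conclude that none is violated, with $O(|V|^4)$ arithmetic operations.*

**Proof:** For each ordered pair $(s,r)$ of distinct vertices, form a digraph $D_{sr}$ on $V\setminus\{s,r\}$. For $y\ne z$, it has the arc $(y,z)$ iff $sz\,|\,yr$ fails. Each of the $O(|V|^4)$ tests takes $O(|V||E|)$ time by Shiloach's algorithm for two disjoint paths [13].

To see that $D_{sr}$ is acyclic, enlarge $\{s\}$ to $V\setminus\{r\}$ by Lemma 1. If $z$ enters before $y$, then $sz\,|\,yr$ holds. So every arc points forward in the order of entry.

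By Theorem 4, the p-crosses with $s_1=s$ and $r_p=r$ correspond to the directed paths $r_1,s_2,\dots,r_{p-1},s_p$ of $D_{sr}$ with a positive even number of vertices. We adapt the alternating recursion that [14] applies along a face. In topological order, and with $\max\emptyset=-\infty$, compute
$$A[z]=-\bar x_z+\max\Bigl(0,\ \max_{(y,z)\in D_{sr}}C[y]\Bigr),\qquad C[z]=\bar x_z+\max_{(y,z)\in D_{sr}}A[y].$$
Here $A[z]$ and $C[z]$ are the largest alternating sums, starting with a minus sign, over paths that end at $z$ and have an odd and an even number of vertices respectively. The largest left-hand side for the pair $(s,r)$ is $\bar x_s-\bar x_r+\max_zC[z]$, and backtracking recovers the sequence. Each pair takes $O(|V|^2)$ operations. ■

By Corollary 2, every cut produced in this way defines a facet.

## 5 Final Remarks

Theorem 1 needs both integrality and right-hand side one. The inequality $x_u+x_v\le2$ is attained by $V$, so every vertex is covered, but it does not define a facet. Dividing it by two gives a fractional example with right-hand side one.

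For general graphs, we do not give an efficient test of whether an arbitrary inequality is valid, or of whether a vertex is covered. The separation algorithm has not been implemented, and its preprocessing would have to be made faster for large layout instances. It also remains to characterize the graphs for which unit inequalities and their complements describe $P(G)$. Besides the series-parallel graphs, they include the complete graphs, for which $P(G)$ is a cube.

## Appendix

**Proof of Lemma 1:** Let $U=V\setminus T$ and suppose $|U|\ge2$. As $G-t$ is connected, some $v\in U\setminus\{t\}$ is adjacent to $T$. Choose such a $v$ for which the component $K$ of $G[U]-v$ containing $t$ is largest.

Suppose $G[U]-v$ has another component. Since $G-v$ is connected, that component contains a vertex $v'$ adjacent to $T$. But $K\cup\{v\}$ is connected and avoids $v'$, contrary to the choice of $v$. So $T\cup\{v\}$ is a double v-tree, and the step can be repeated. ■

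**Proof of Lemma 2:** (i) Each $D_B(v)$ is connected, so every set of the stated form is a double v-tree. The sets $\emptyset$ and $V$ have this form. Let $T$ be any other double v-tree. As both sides are connected, any two edges between $T$ and $V\setminus T$ lie on a common cycle. Thus all such edges belong to one block $B$. Each $D_B(v)$ then lies on one side, so $T=D_B(Q)$ with $Q=T\cap V(B)$. A path between two vertices of $B$ stays in $B$. Hence $Q$ and $V(B)\setminus Q$ are connected.

(ii) Each $a^B$ has coordinate sum $a(V)$. Suppose $v$ lies in $k_v$ blocks. For these blocks $B$, the sets $V\setminus D_B(v)$ are the components of $G-v$. Therefore
$$a_v=\sum_{B\ni v}a^B_v-(k_v-1)\,a(V).$$
This proves injectivity and the claim on integrality. The families with equal sums form a space of dimension $1+\sum_B(|V(B)|-1)=|V|$, so the map is onto. ■

The proof of Lemma 3 uses rounding with a common random threshold, a standard device in integrality proofs (see [1]). For $\theta$ uniform on $[0,1)$, write $y^\theta=\lfloor y+\theta\rfloor$. Then $y^\theta$ is a rounding of $y$, it is nondecreasing in $y$, and $(y+1)^\theta=y^\theta+1$. Moreover, $y^\theta-z^\theta$ is a rounding of $y-z$. Below, *choosing* $\theta$ means introducing a new uniform variable, jointly distributed with the variables already defined.

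**Lemma 4** *Let $c,y,z$ be real numbers.*

*(i) Given a rounding $\tilde y$ of $y$, one can choose $\theta$ so that $(c+y)^\theta=c^\theta+\tilde y$.*

*(ii) Suppose also that $\tilde z$ is a rounding of $z$ and $\tilde y-\tilde z$ is a rounding of $y-z$. Then one can require $(c+z)^\theta=c^\theta+\tilde z$ as well.*

**Proof:** It suffices to show that the prescribed variable, or pair, has the same distribution as the corresponding function of a uniform $\theta$. One can then draw $\theta$ from its conditional distribution given that value. For (i), all roundings of $y$ have the same distribution.

For (ii), consider the 0-1 variables $\tilde y-\lfloor y\rfloor$ and $\tilde z-\lfloor z\rfloor$. Their difference takes at most two consecutive values, so it cannot take both $1$ and $-1$. Hence one of them is always at most the other, and the probability that both equal 1 is the smaller of their means. The joint distribution is thus determined by $y$ and $z$. The pair $\bigl((c+y)^\theta-c^\theta,\ (c+z)^\theta-c^\theta\bigr)$ satisfies the same hypotheses, so it has this distribution too. ■

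A *network* $(H,s,t)$ is a two-terminal series-parallel graph. It is either a single edge $st$, or a composition of two networks $H_1,H_2$. A parallel composition identifies their first terminals and their second terminals. A series composition joins $(H_1,s,v)$ and $(H_2,v,t)$ at $v$. If $st$ is an edge of a biconnected series-parallel graph $B$, then $(B,s,t)$ is a network [5, 6].

**Definition 7** *Let $I=V(H)\setminus\{s,t\}$ be the* interior *of a network. A* split *is a set $X\subseteq I$ such that $X\cup\{s\}$ is a double v-tree of $H$. An* inner set *is a nonempty connected set $Y\subseteq I$ such that every component of $H-Y$ contains a terminal. Given $a\in\mathbb R^I$, let $m$ and $M$ be the minimum and maximum of $a(X)$ over all splits. The* width *is $w=M-m$.*

Let $I_i$ be the interior of $H_i$, and let $X_i$ range over the splits of $H_i$. Splits and inner sets obey the following rules.

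- A single edge has only the split $\emptyset$, and no inner set.
- In a parallel composition, the splits are the sets $X_1\cup X_2$. The inner sets are those of $H_1$ and those of $H_2$, since a connected subset of $I$ lies in one $I_i$.
- In a series composition, the splits avoiding $v$ are the sets $X_1$ (*first kind*). The splits containing $v$ are the sets $I_1\cup\{v\}\cup X_2$ (*second kind*). The inner sets avoiding $v$ are those of $H_1$ and those of $H_2$. A set $Y\subseteq I$ containing $v$ is inner iff $I_1\setminus Y$ is a split of $H_1$ and $Y\cap I_2$ is a split of $H_2$. Equivalently, $Y$ is a split of the second kind minus a split of the first kind.

Fix $\beta\ge1$ and a rounding $\tilde\beta$ of it. Call a rounding $\tilde w$ of $w\ge0$ *compatible* if either

- $w\le\beta$, and $\tilde w\le\tilde\beta$ in every outcome; or
- $w>\beta$, and $\tilde w-\tilde\beta$ is a rounding of $w-\beta$.

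As $\tilde\beta\ge1$, every rounding of a number in $[0,1]$ is compatible. Also, if $\beta^\theta=\tilde\beta$, then $w^\theta$ is compatible for every $w\ge0$.

**Lemma 5** *Let $(H,s,t)$ be a network with weights $a\in\mathbb R^I$. Suppose that $w\le\beta+1$ and that $-\beta\le a(Y)\le1$ for every inner set $Y$. Let $\tilde w$ be a compatible rounding of $w$. Then there are a random integer vector $\tilde a$ with mean $a$ and a random integer $\mu$ with mean $m$, both with finitely many values, such that in every outcome*
$$-\tilde\beta\le\tilde a(Y)\le1\ \text{ for every inner set }Y,\qquad \mu\le\tilde a(X)\le\mu+\tilde w\ \text{ for every split }X.$$

**Proof:** We use induction on the construction of $H$. For a single edge, take $\mu=0$. In a composition, the widths $w_1,w_2$ of $H_1,H_2$ are at most $w$, and their inner sets are inner sets of $H$. So the induction hypothesis applies to them once compatible roundings $\tilde w_1,\tilde w_2$ are supplied.

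*Case (a): parallel composition.* Here $w=w_1+w_2$, and the minimum split weights also add. Assume $w_1\ge w_2$, so that $w_2\le(\beta+1)/2\le\beta$. By Lemma 4 with $c=0$, choose $\theta$ with $w^\theta=\tilde w$. If $w>\beta$, require also $\beta^\theta=\tilde\beta$. Put
$$\tilde w_1=w_1^\theta,\qquad \tilde w_2=w^\theta-w_1^\theta .$$
These are nonnegative roundings of $w_1$ and $w_2$, with sum $\tilde w$.

If $w\le\beta$, both are at most $\tilde w\le\tilde\beta$, so both are compatible. Suppose $w>\beta$. Then $\tilde w_1$ is compatible because $\beta^\theta=\tilde\beta$. If $w_1\le1$, then $w_2\le1$, and $\tilde w_2$ is compatible. If $w_1>1$, then $\tilde w_2\le(\beta+1)^\theta-1=\tilde\beta$, and again $\tilde w_2$ is compatible.

Induction gives $\tilde a$ on $I_1\cup I_2$, together with $\mu_1$ and $\mu_2$. Take $\mu=\mu_1+\mu_2$.

*Case (b): series composition.* Let $m_i$ and $M_i$ be the least and greatest weights of a split of the $i$-th kind. Then $w_i=M_i-m_i$, $m=\min(m_1,m_2)$ and $M=\max(M_1,M_2)$. The hypothesis on the inner sets containing $v$ says that
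$$M_2-m_1\le1,\qquad M_1-m_2\le\beta. \tag{2}$$
We claim that $\theta$ can be chosen so that both roundings $\tilde w_i=M_i^\theta-m_i^\theta$ are compatible and
$$M^\theta-m^\theta=\tilde w,\qquad M_2^\theta-m_1^\theta\le1,\qquad M_1^\theta-m_2^\theta\le\tilde\beta. \tag{3}$$
By (2), the middle condition holds for every $\theta$. Also by (2), if $w>\beta$ then one of the intervals $[m_i,M_i]$ equals $[m,M]$. The following subcases are therefore exhaustive.

*Subcase (b.1): $w\le\beta$.* Choose $\theta$ with $M^\theta-m^\theta=\tilde w$, by Lemma 4(i). Then $\tilde w_1$, $\tilde w_2$ and $M_1^\theta-m_2^\theta$ are all at most $\tilde w\le\tilde\beta$.

*Subcase (b.2): $w>\beta$ and $[m_1,M_1]=[m,M]$.* Apply Lemma 4(ii) with $(c,y,z)=(M,-w,-\beta)$. This gives $M^\theta-m^\theta=\tilde w$ and $(M-\beta)^\theta=M^\theta-\tilde\beta$. Since $m_2\ge M-\beta$, the last condition of (3) follows. Here $\tilde w_1=\tilde w$, while $m\le m_2\le M_2\le m+1$ gives $w_2\le1$. So both roundings are compatible.

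*Subcase (b.3): $w>\beta$ and $[m_2,M_2]=[m,M]$.* Apply Lemma 4(ii) with $(c,y,z)=(m,w,\beta)$. This gives $M^\theta-m^\theta=\tilde w$ and $(m+\beta)^\theta=m^\theta+\tilde\beta$. Since $M_1\le m+\beta$, the last condition of (3) follows. Here $\tilde w_2=\tilde w$, while $M-1\le m_1\le M_1\le M$ gives $w_1\le1$. So both roundings are compatible.

This proves the claim. Induction now gives $\tilde a$ on $I_1\cup I_2$, a variable $\mu_1$ with mean $m_1$, and a variable $\mu_2$ with mean $m_2-a(I_1)-a_v$. Put $\sigma=\mu_1-m_1^\theta$, which has mean zero. Define the integer $\tilde a_v$ by
$$\tilde a(I_1)+\tilde a_v+\mu_2=m_2^\theta+\sigma .$$
Taking means shows that $\tilde a_v$ has mean $a_v$.

Under $\tilde a$, every split of the $i$-th kind has weight in $[m_i^\theta+\sigma,\ M_i^\theta+\sigma]$. By (3), every inner set containing $v$ then has weight in $[-\tilde\beta,1]$. The other inner sets satisfy this bound by induction. Finally, $\mu=m^\theta+\sigma$ has mean $m$ and gives the required bounds on the splits. ■

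**Proof of Lemma 3:** Choose an edge $st$ of $B$. Let $(H,s',t)$ be the series composition of a new edge $s's$ with the network $(B,s,t)$. Its interior is $V(B)\setminus\{t\}$. Its splits are $\emptyset$ and the double v-trees of $B$ that contain $s$ and avoid $t$. Since $st$ is an edge of $B$, the series rule shows that the inner sets of $H$ are exactly the nonempty double v-trees of $B$ that avoid $t$.

For a vector $a$ with coordinate sum $1-\beta$, we have $a(V(B)\setminus Y)=1-\beta-a(Y)$. Hence $a^tx\le1$ is valid for $P(B)$ iff
$$-\beta\le a(Y)\le1\quad\text{for every double v-tree }Y\text{ of }B\text{ that avoids }t. \tag{4}$$
So the inner sets of $H$ satisfy the hypothesis of Lemma 5. All splits of $H$ have weight in $[-\beta,1]$, so $w\le\beta+1$.

Choose $\theta$ with $\beta^\theta=\tilde\beta$, and apply Lemma 5 with $\tilde w=w^\theta$. Define $\tilde a_t$ by $\tilde a(V(B))=1-\tilde\beta$. Then $\tilde a$ is integral and has mean $a$. In every outcome it satisfies (4) with $\tilde\beta$ in place of $\beta$, so $\tilde a^tx\le1$ is valid. ■
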